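# A Dichotomy for Kernel Aggregation Queries with Continuous Subanalytic Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A kernel aggregation query asks for a weighted sum of kernel values between a query point and $n$ data points. We determine which kernels admit a scalable method, among all continuous semialgebraic or subanalytic kernels on a cube of fixed dimension, for weights of either sign and inverse-polynomial additive error. No symmetry, smoothness or positive definiteness is assumed. The only obstruction is a finite combination of rescaled kernel values that detects whether a point lies on a line. Without this pattern, the kernel has an index with $O(n^\eta)$ time per query and update, for every $\eta>0$. With it, block low-rank representations need size $n^{1+\Omega(1)}$ in the worst case, and aggregation is at least as hard as Hopcroft's incidence problem. The time bounds hold on the word RAM for semialgebraic kernels with rational coefficients, and with unit-cost subanalytic primitives otherwise.

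**Index Terms**—Kernel functions, fast multipole methods, sparse feature maps, lower and upper bounds

## 1 Introduction

Prediction with a support vector machine or a kernel density estimator amounts to evaluating

$$\mathcal F_P(q)=\sum_{p_i\in P}w_i\,\mathcal K(q,p_i),\qquad |P|=n. \tag{1}$$

Chan, U, Cheng, Yiu and Mittal [1] study two queries on this function.

***Approximate query ($\epsilon$KAQ):*** return $\mathcal F_P(q)$ within a given relative error.

***Threshold query ($\tau$KAQ):*** decide whether $\mathcal F_P(q)\ge\tau$.

Their library, KARL, supplies lower and upper bounds for seven kernels and allows weights of either sign. Each family of kernels needs its own bounds, and a query can still degenerate to a scan. This suggests a question about all kernels at once: *for which kernels does a scalable method exist?*

We answer it for continuous subanalytic kernels on $[0,1]^d\times[0,1]^d$, with $d$ fixed (cf. Table 1). The allowed error is $n^{-C}W$, where $W=\sum_i|w_i|$ and $C$ is any constant. Such an estimate decides $\tau$KAQ whenever $|\mathcal F_P(q)-\tau|>n^{-C}W$. It answers $\epsilon$KAQ whenever $\epsilon|\mathcal F_P(q)|\ge n^{-C}W$.

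TABLE 1: Scope of the classification

| Kernels, with fixed parameters | Class |
|---|---|
| Polynomial, $\chi^2$, intersection, Hellinger, Epanechnikov | semialgebraic |
| Gaussian, sigmoid, Laplacian, exponential-$\chi^2$ | subanalytic |
| JS | not covered |

We define a *point–line pattern* and show that it separates the two cases in Table 2. The main work is to construct an index from the mere absence of a pattern. The singularities of the kernel may have any dimension, and may be thin at different scales in different directions.

TABLE 2: The two cases

| | No pattern | Pattern |
|---|---|---|
| Worst-case size of a block low-rank cover | $n^{1+o(1)}$ | $n^{1+\Omega(1)}$, for some $C$ |
| $n$ queries on $n$ points | $O(n^{1+\eta})$ time, any $\eta>0$ | Hopcroft-hard |

Section 2 reviews related work, and Section 3 states the results. Section 4 treats kernels with a pattern. Section 5 proves a structural property of the other kernels, which Section 6 turns into an index. Section 7 concludes.

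## 2 Related Work

KARL builds on the bound-and-refine methods of [2], [3]. For additive kernels, Maji, Berg and Malik [4] evaluate intersection-kernel sums exactly in $O(d\log n)$ time, and Vedaldi and Zisserman [5] construct sparse approximate feature maps. Fast multipole methods [6], [7] and hierarchical matrices [8] split the kernel matrix into low-rank blocks. Their analyses use sufficient conditions, typically derivative bounds away from the diagonal. We use the interpolation idea of [7] for smooth blocks.

The closest work is by Alman, Chu, Schild and Song [9]. Under the Strong Exponential Time Hypothesis, they classify analytic radial kernels in dimension $\Theta(\log n)$. They leave open the characterization of kernels with almost-linear-time summation in near-constant dimension. We resolve the constant-dimension, inverse-polynomial-error version for continuous subanalytic kernels, radial or not, assuming that Hopcroft's problem has no almost-linear algorithm.

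Hopcroft's problem asks whether any of $n$ points lies on any of $n$ lines. Chan and Zheng [10] solve it in $O(n^{4/3})$ time. Erickson [11] proves a matching bound for partitioning algorithms. Our lower bound on covers is in the spirit of his argument and uses Elekes's grid [12].

The contrast between linear and field-like geometry is familiar from o-minimality [13] and its applications to incidence bounds [14]. Those results classify whole structures, whereas we must find incidences in the values of one kernel. Measuring curvature by commutators and alternating walks comes from the theory of Radon transforms [15], [16]. Our clustering step is the ball growing of Awerbuch and Peleg [17].

## 3 Setting and Main Results

### 3.1 Tame Kernels

*Tame* means globally subanalytic. All proofs also hold if it is read as semialgebraic. Throughout, $\mathcal K$ is a fixed continuous tame kernel on $[0,1]^d\times[0,1]^d$.

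Our algorithms use a real RAM that evaluates a fixed finite list of tame functions at unit cost. For a semialgebraic kernel with rational coefficients, these functions can be taken over the real algebraic numbers, by Tarski's transfer principle. After rounding the inputs, the geometric computations involve algebraic numbers of bounded degree and logarithmic bit length. The bounds then hold on the word RAM.

We use the following standard facts [18], [19]. Objects range over tame families, and implicit constants depend only on the family. In (F3)–(F6), sets and domains lie in a fixed bounded box.

- **(F1)** First-order definitions preserve tameness, and tame choice functions exist. A tame set splits into $O(1)$ analytic cells, and its frontier has smaller dimension. As $\delta\to0^+$, a tame function of $\delta$ is eventually zero or is asymptotic to $c\delta^s$, with $s$ rational. Continuous tame functions on compact sets are Hölder.
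- **(F2)** If $f(x,\delta)$ is bounded and tame, every open set of $x$ contains a box on which $f$ is analytic in $(x,\delta^{1/N})$ near $\delta=0$, for some $N$ [20].
- **(F3)** If $A\subset\mathbb R^j$ has volume $V$, its $\rho$-neighborhood has volume at most $V+O(\rho)$ for $\rho\le1$. Each point of $A$ is within $O(V^{1/j})$ of its boundary.
- **(F4)** Let $f$ be a $C^1$ map into $\mathbb R^j$. The set where all $j\times j$ minors of $df$ have absolute value at most $\lambda$ has an image of volume $O(\lambda)$. If $A\subset\mathbb R^j$ and $|\det df|\ge\lambda$ on $A$, then $\operatorname{vol}f(A)=\Omega(\lambda\operatorname{vol}A)$.
- **(F5)** Outside a set of volume $O(\rho)$, a bounded function is $C^r$ and its derivatives of order $1\le i\le r$ are at most $\rho^{-i}$. This follows inductively from piecewise monotonicity on coordinate lines.
- **(F6)** A set of dimension at most $j$ is the union of the images of $O(1)$ tame maps on $(0,1)^j$ with $C^2$ norm $O(1)$. These maps can be chosen in tame families [21].

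### 3.2 Point–Line Patterns

A line $\ell=(u,b)$ and a point $z=(v,y)$ are *incident* if $y=uv+b$.

**Definition 1.** *A pattern in $\mathcal K$ consists of integers $c_0,\dots,c_r$, a rational $s$, and maps $Q_\delta,P_{0,\delta},\dots,P_{r,\delta}:(-1,1)^2\to[0,1]^d$, jointly tame in their arguments and small $\delta>0$, such that*

$$H_\delta(\ell,z)=\delta^{-s}\sum_{j=0}^r c_j\,\mathcal K\big(Q_\delta(\ell),P_{j,\delta}(z)\big)$$

*satisfies, as $\delta\to0$:*

1. *$H_\delta\to0$ for almost every $(\ell,z)\in(-1,1)^4$;*
2. *$\liminf|H_\delta|>0$ for almost every incident pair.*

***Case study.*** The planar Epanechnikov kernel $\max(0,\frac14-|q-p|^2)$ has a pattern. Take

$$q=\big(\tfrac12+\tfrac{\delta u}2,\ \tfrac14+\delta^2(b+\tfrac{u^2}4)\big),\qquad p=\big(\tfrac12+\delta v,\ \tfrac34+\delta^2(y-v^2)\big).$$

Then $|q-p|^2=\frac14+\delta^2(y-uv-b)+O(\delta^4)$. The central second difference in $p_2$ with step $\delta^3$, divided by $\delta^3$, tends to $1$ on incident pairs and to $0$ on all others.

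A pattern can also hide at an isolated singularity. Let $\mathcal K(q,p)=f(q-p)$, where

$$f(x)=\frac{x_1^8}{(x_2-x_1^2)^2+x_1^6},\qquad f(0)=0 .$$

This kernel is continuous, translation invariant and analytic off the diagonal. Displace $q$ from the center of the square by $(\delta u,\delta^2(u^2+2b))$, and $p$ by $(\delta v,\delta^2(2y-v^2))$. Then $\delta^{-2}\mathcal K$ equals $(u-v)^2$ on incident pairs and tends to $0$ on all others.

### 3.3 The Dichotomy

An *$(\varepsilon,R)$-cover* of a kernel matrix $(\mathcal K(q_i,p_j))$ is a family of submatrices that covers all entries, each within $\varepsilon$ entrywise of a matrix of rank at most $R$. Its *size* is the sum of their numbers of rows and columns.

**Theorem 1.** *Suppose that the continuous tame kernel $\mathcal K$ has no pattern, and fix $\eta>0$. For every $\varepsilon\in(0,\frac12)$ there are feature maps $\mathbf f,\mathbf g$ with*

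$$|\mathcal K(q,p)-\langle\mathbf f(q),\mathbf g(p)\rangle|\le\varepsilon\quad\text{for all }q,p .$$

*Each feature vector has $O(\varepsilon^{-\eta})$ nonzero entries and is computable deterministically in $O(\varepsilon^{-\eta})$ time. Moreover, every $n\times n$ kernel matrix has an $(\varepsilon,O(1))$-cover of size $O(n\varepsilon^{-\eta})$.*

Storing $\sum_iw_i\mathbf g(p_i)$ in a dictionary gives an index with error $\varepsilon W$. Insertions, deletions and queries each take $O(\varepsilon^{-\eta})$ operations.

Let $\mathrm{Hop}_B$ be Hopcroft's problem with rational coordinates whose numerators and denominators have magnitude at most $n^B$.

**Theorem 2.** *Suppose that the continuous tame kernel $\mathcal K$ has a pattern.*

1. *For every $B$ there is a $C$ such that $\mathrm{Hop}_B$ reduces, in randomized near-linear time, to $O(1)$ instances of $n$ queries on $O(n)$ points, with signed weights and error $n^{-C}W$. Answers to $\tau$KAQ, or to $\epsilon$KAQ with $\epsilon=1/3$, also suffice.*
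2. *There are $C,c>0$ such that, for all large $n$, some $n\times n$ kernel matrix has no $(n^{-C},n^c)$-cover of size at most $n^{1+c}$.*

Together the theorems give the classification.

**Corollary 1.** *A continuous tame kernel has no pattern if and only if, for all $C,\eta>0$, its $n\times n$ matrices have $(n^{-C},n^\eta)$-covers of size $O(n^{1+\eta})$.*

*Assume further that, for some $B$ and $\eta_0>0$, $\mathrm{Hop}_B$ has no randomized $O(n^{1+\eta_0})$-time algorithm in the model used. Then the kernel has no pattern if and only if, for all $C,\eta>0$, one can answer $n$ queries on $n$ points with signed weights and error $n^{-C}W$ in $O(n^{1+\eta})$ time.*

## 4 Hardness for Kernels with a Pattern

We first turn the limits in Definition 1 into a gap on a finite configuration.

**Lemma 1.** *Given a pattern, there is $\kappa>0$ with the following property. Fix $B$, and let $\delta=n^{-D}$ for a sufficiently large constant $D$. In near-linear time, one can randomly map the lines and points of a $\mathrm{Hop}_B$ instance to $\ell^*,z^*$ so that, with probability $1-o(1)$,*

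$$|H_\delta(\ell^*,z^*)|\ge\delta^\kappa\ \text{ for all incident pairs},\qquad |H_\delta(\ell^*,z^*)|\le\delta^{2\kappa}\ \text{ for all others}. \tag{2}$$

*Proof.* Consider the infimum of those $\rho$ for which $\{|H_\delta|>\rho\}$ contains no ball of radius $\rho$. It is tame in $\delta$ and tends to zero, so it is bounded by a positive power of $\delta$. By (F3), applied to the boundary, a set with no such ball has volume $O(\rho)$. Thus $\{|H_\delta|>\delta^{2\kappa}\}$ has volume $\delta^{\Omega(1)}$ for some rational $\kappa>0$.

In the coordinates $(u,b,v)$, the set of incident pairs with $|H_\delta|<\delta^\kappa$ has volume tending to zero. Its inradius is tame, so this volume is also $\delta^{\Omega(1)}$.

Put $\mu=n^{-B}/10$. Choose $\nu\in[\mu,2\mu]$ and $u_0,b_0,v_0\in[0,\frac1{10}]$ uniformly, and set

$$\ell^*=(u_0+\nu u,\ b_0+\mu\nu b-\nu v_0u),\qquad z^*=(v_0+\mu v,\ b_0+u_0v_0+\mu u_0v+\mu\nu y).$$

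Then $y^*-u^*v^*-b^*=\mu\nu(y-uv-b)$. Given $\nu$, the triple $(u^*,b^*,v^*)$ has bounded density. Hence an incident pair has bounded density on the incidence hypersurface, and any other pair has density at most $n^{O(B)}$ in $(-1,1)^4$. A union bound gives (2). By (F3), $O(\log n)$ random bits suffice. □

*Proof of Theorem 2.* For part 1, use the queries $Q_\delta(\ell^*)$. Represent each point $z$ by the data points $P_{j,\delta}(z^*)$ with weights $\pm c_j$, using one independent random sign for each $z$. Put $\tau=\delta^{s+\kappa}/2$.

Assume (2). If there is no incidence, every sum has absolute value at most $n\delta^{s+2\kappa}\le\tau/2$. If $\ell$ is incident to $z$, the term of $z$ is at least $2\tau$ with probability $1/2$. Independently, the other terms have a nonnegative sum with probability at least $1/2$.

Choose $C$ with $n^{-C}W\le\tau/10$. Each of the three query types then distinguishes the two cases after $O(1)$ repetitions. By Hölder continuity, all inputs may be rounded to $O(\log n)$ bits.

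For part 2, let $g=\lfloor(n/(2r+2))^{1/3}\rfloor$. Take the lines $[g]\times[g^2]$ and the points $[g]\times[2g^2]$, where $[g]=\{1,\dots,g\}$. There are $g^4$ incidences, and each line or point has at most $g$. Fix images satisfying (2), and pad the resulting kernel matrix to $n\times n$.

Put $c=1/(30(r+1))$, and suppose that the excluded cover exists. Discard every line or point that has a row or column in more than $n^{2c}$ blocks. This loses at most $gn^{1-c}=o(g^4)$ incidences.

Each $(r+1)$-tuple of blocks defines a block of the matrix $\delta^sH_\delta$. Its lines are those present in all $r+1$ blocks, and its points are those whose $j$th column is in the $j$th block for every $j$. These new blocks cover all remaining pairs and have total size $O(g^3n^{1/15})$. Each is within $O(n^{-C})$ of a matrix of rank at most $(r+1)n^c$.

Some new block therefore has at least $n^{1/4}$ times as many incidences as lines and points. It contains a subconfiguration of minimum degree at least $n^{1/4}$.

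In this subconfiguration, suppose that $k<n^{1/4}$ incident pairs $(\ell_i,z_i)$ have been chosen with no other incidences among them. Take an unchosen point. At most $k$ lines through it contain some $z_i$, so one of its lines avoids all $z_i$. At most $k$ points of that line lie on some $\ell_i$, so we can add another pair.

We obtain a square submatrix of order at least $n^{1/4}$ whose incidences form its diagonal. For large $C$, (2) makes it strictly diagonally dominant even after an $O(n^{-C})$ perturbation. This contradicts the rank bound. □

## 5 Structure of Kernels without a Pattern

Consider a thin set of pairs $(q,p)$ on which a finite difference of the kernel is large. We show that short walks in this set, which alternately change $q$ and $p$, reach only a thin set. The idea is to enlarge a parametrized piece of the set repeatedly. An enlargement that fails yields a pattern. When no enlargement is needed, every walk collapses to two steps.

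### 5.1 Charts and Vector Fields

Let $d_1,d_2\ge1$ and $m=d_1+d_2$. A *stencil* is a family of functions on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ of the form

$$G_\delta(q,p)=\delta^{-s}\sum_jc_j\,\mathcal K\big(\alpha_\delta(q),\beta_{j,\delta}(p)\big),$$

where the $c_j$ are integers, $s$ is rational, and the maps are jointly tame and continuous for each $\delta$. It is *$e$-thin* if, for every $c>0$, the set $\{|G_\delta|\ge c\}$ has volume $O(\delta^e)$ in every bounded region. Fix such a stencil. By (F1), on every bounded region there is a $T$ such that, for small $\delta$,

$$\text{moving the argument of }G_\delta\text{ by }O(\delta^T)\text{ changes its value by at most }\delta. \tag{3}$$

A *chart* is a finite sum $\psi=(q,p)=\sum_{i\ge0}\delta^{i/N}\psi_i(x)$ whose differential has a nonzero $m\times m$ minor. The maps $\psi_i$ are tame and analytic on an open box $D\subset\mathbb R^k$, where $k$ may exceed $m$. The chart is *hot* if $|G_\delta\circ\psi|$ is bounded away from zero, uniformly on $D$ for small $\delta$.

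Let $\mathbb F$ be the field of formal Laurent series in $\delta^{1/N}$ whose coefficients are quotients of tame analytic functions on $D$. It is complete under $|f|=2^{-\operatorname{ord}_\delta f}$. Write $J(\psi)\le1$ for the largest such absolute value of an $m\times m$ minor of $d\psi$. Shrinking $D$ does not change it. Applying (F4) to a suitable $m$-dimensional slice gives

$$J(\psi)\le2^{-e}\quad\text{for every hot chart.} \tag{4}$$

Let $\mathcal D$ be the space of vector fields $V=\sum f_i\partial_{x_i}$ over $\mathbb F$, with $|V|=\max|f_i|$. We have $|Vf|\le|V||f|$ and $|[V,V']|\le|V||V'|$. The fields that move only $q$, and those that move only $p$, form Lie subalgebras

$$\mathcal D_1=\{V:Vp=0\},\qquad\mathcal D_2=\{V:Vq=0\}.$$

Their sum is $\mathcal D$, because $d\psi$ has rank $m$. Define

$$\|V\|=\min\{\max(|A|,|B|):V=A+B,\ A\in\mathcal D_1,\ B\in\mathcal D_2\}.$$

For $|V|<1$, the series $e^V$ is an isometric automorphism of $\mathbb F$. Every product $g$ of such automorphisms satisfies Taylor's formula $g\psi=\psi(gx)$.

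Call an ultrametric norm $\mathcal N\ge|\cdot|$ on $\mathcal D$ *admissible* if it has two properties:

- $\mathcal N([V,V'])\le\mathcal N(V)\mathcal N(V')$ for all $V,V'$.
- Every $V$ splits as $A+B$, with $A\in\mathcal D_1$, $B\in\mathcal D_2$ and $\mathcal N(A),\mathcal N(B)\le\mathcal N(V)$.

**Lemma 2.** *For an admissible norm, every product of exponentials of fields of norm less than $1$ equals $e^Ae^B$, where $A\in\mathcal D_1$ and $B\in\mathcal D_2$ have norm less than $1$.*

*Proof.* By the Baker–Campbell–Hausdorff formula, the product is $e^V$ with $\mathcal N(V)<1$. Split $V=A'+B'$. Then $e^V=e^{A'}e^{V'}e^{B'}$ with $\mathcal N(V')\le\mathcal N(V)^2$. Repeat with $V'$, combining the left factors in $\mathcal D_1$ and the right factors in $\mathcal D_2$. The process converges by completeness. □

### 5.2 Enlarging a Chart

Fix a rational $\kappa>0$, and put $\Lambda=2^{\kappa/2}$ and $\lambda_0=\Lambda^{10^{-d_1d_2}}$. Take $N$ so that $N\kappa$ is an integer and $2^{1/N}\le\lambda_0^{1/2}$. Call $\psi$ *flat* if

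$$\|[A,B]\|\le\Lambda|A||B|\quad\text{for all }A\in\mathcal D_1,\ B\in\mathcal D_2.$$

In that case $\Lambda\|\cdot\|$ is admissible. Otherwise we can isolate one large commutator whose further brackets are all small.

**Lemma 3.** *If $\psi$ is not flat, there are $X\in\mathcal D_1$ and $Y\in\mathcal D_2$ with $|X|,|Y|<1$ and $\|[X,Y]\|\ge\lambda_0$. Moreover, in some admissible norm, all brackets of length at least three in $X,Y$ have norm less than $1$.*

*Proof.* Apply the Smith normal form to $A\mapsto Aq$ on the unit ball of $\mathcal D_1$. This gives a basis $(A_i)$ such that $A=\sum f_iA_i$ satisfies

$$|A|=\max_i|f_i|,\qquad|Aq|=\max_i|f_i||A_iq|.$$

Choose $(B_j)$ likewise for $\mathcal D_2$ and $p$, and put $\gamma_{ij}=\|[A_i,B_j]\|$. For $B=\sum g_jB_j$, the Leibniz rule gives

$$\|[A,B]\|\le\max\Big(|A||B|,\ \max_{i,j}|f_i||g_j|\gamma_{ij}\Big). \tag{5}$$

So some $\gamma_{ij}$ exceeds $\Lambda$.

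If $A_iq=0$, then $A_i\in\mathcal D_2$, and hence $\gamma_{ij}\le1$. The same bound holds if $B_jp=0$. Thus at most $d_1d_2$ of the $\gamma_{ij}$ exceed $1$. By pigeonhole, there is $\lambda=\Lambda^{10^{-l}}$, with $1\le l\le d_1d_2$, such that none lies in $(\lambda,\lambda^{10}]$.

Among the pairs with $\gamma_{ij}>\lambda$, choose the one that maximizes

$$\gamma_{ij}\big/\big(|A_iq|\,|B_jp|\big).$$

Call it $(A_*,B_*)$, and write $\gamma=\|[A_*,B_*]\|$, so that $\gamma>\lambda^{10}$. Define the seminorm

$$\langle V\rangle=\max\big(|Vq|/|A_*q|,\ |Vp|/|B_*p|\big).$$

By the choice of the pair, $\gamma_{ij}\le\max(\lambda,\gamma\langle A_i\rangle\langle B_j\rangle)$ for all $i,j$. Every splitting $V=A+B$ has $Aq=Vq$ and $Bp=Vp$. Splitting two fields optimally and applying (5), we get

$$\|[V,V']\|\le\max\big(\lambda\|V\|\|V'\|,\ \gamma\langle V\rangle\langle V'\rangle\big). \tag{6}$$

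Directly from the definition of the bracket,

$$\langle[V,V']\rangle\le\max\big(|V|\langle V'\rangle,\ |V'|\langle V\rangle\big). \tag{7}$$

By (6) and (7), the norm $\mathcal N(V)=\max(\lambda\|V\|,\gamma\langle V\rangle)$ is admissible.

By induction, a nested bracket $V$ of length $i\ge2$ in $A_*,B_*$ has $|V|\le1$, $\langle V\rangle\le1$ and $\|V\|\le\lambda^{i-2}\gamma$. Every other bracket of that length is an integer combination of nested ones.

Choose a power $\mu$ of $\delta^{1/N}$ with $\gamma^{-2/5}\lambda^{-1/2}\le|\mu|\le\gamma^{-2/5}$. Set $X=\mu A_*$ and $Y=\mu B_*$. Then $\|[X,Y]\|\ge\gamma^{1/5}/\lambda>\lambda\ge\lambda_0$. A bracket of length $i\ge3$ has $\mathcal N$-norm at most

$$|\mu|^i\lambda^{i-1}\gamma\le\gamma^{-1/5}\lambda^2<1.\qquad\square$$

**Lemma 4.** *Suppose that $\mathcal K$ has no pattern and that $\psi$ is hot but not flat. After shrinking $D$, there is a chart $\psi'$ on $D\times(-1,1)^4$ such that:*

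1. *$\psi'(x,0)=\psi(x)$, and the two charts have the same term of order zero;*
2. *$J(\psi')\ge\lambda_0J(\psi)$;*
3. *$\psi'$ is hot on some open sub-box.*

*Proof.* Take $X,Y$ from Lemma 3, and put $Z=[X,Y]$. Shrink $D$ so that $\psi_0$ is bounded. Let $\psi'$ be the truncation of

$$\big(e^{bZ}e^{uX}q,\ \ e^{yZ}e^{vY}p\big) \tag{8}$$

at an order $T$ that exceeds all exponents in $\psi$ and satisfies (3). Its coefficients are polynomials in $u,b,v,y$. Shrink $D$ again to avoid their finitely many denominators. Property 1 is immediate.

For property 2, note that $\partial_b\psi'(x,0)$ is the truncation of $(Zq,0)$. Solve $d\psi\cdot A=(Zq,0)$ using only the columns of a largest minor. Then $A\in\mathcal D_1$ and $Z-A\in\mathcal D_2$. Since $|Z|<1$, it follows that $|A|\ge\|Z\|\ge\lambda_0$. By Cramer's rule, replacing one of those columns by $(Zq,0)$ gives a minor of size at least $\lambda_0J(\psi)$. For large $T$, truncation preserves this size.

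For property 3, fix real numbers with $y=uv+b$, and put

$$g_1=e^{bZ}e^{uX}e^{vY},\qquad g_2=e^{yZ}e^{vY}e^{uX}.$$

Since $Yq=0$ and $Xp=0$, expression (8) equals $(g_1q,g_2p)$. The logarithm of $g_2^{-1}g_1$ is $(uv+b-y)Z$ plus brackets of length at least three, and the first term vanishes. Lemmas 2 and 3 give $g_1=g_2e^Ae^B$ with $Ap=0$ and $Bq=0$. Writing $g=g_2e^A$, we obtain

$$(g_1q,g_2p)=g\psi=\psi(gx).$$

Now truncate $gx$. For $x$ outside finitely many analytic zero sets, $\psi'(x,u,b,v,y)$ is within $O(\delta^T)$ of $\psi$ evaluated at a real point that tends to $x$. By hotness and (3), $\liminf|G_\delta\circ\psi'|>0$ there. By Fubini's theorem, for almost every $x$ this holds at almost every incident pair.

For fixed $x$, the first component of $\psi'$ depends only on $(u,b)$, and the second only on $(v,y)$. If $G_\delta\circ\psi'$ tended to zero almost everywhere, almost every $x$ would therefore give a pattern. So, for some $c,\delta_0>0$, the tame set on which $|G_\delta\circ\psi'|\ge c$ for all $\delta<\delta_0$ has positive measure. It contains a box. □

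### 5.3 Walks in a Hot Chart

Suppose that there are index sets $I_1,I_2$, of sizes $d_1,d_2$, such that the order-zero terms of $\det\partial_{I_1}q$ and $\det\partial_{I_2}p$ vanish nowhere. For $i\notin I_2$, let $X_i\in\mathcal D_1$ be the derivative with respect to $x_i$ in the coordinates $(p,(x_j)_{j\notin I_2})$. Define $Y_i\in\mathcal D_2$ for $i\notin I_1$ in the same way.

A *move* is a field $\delta^\kappa\sum s_iX_i$ or $\delta^\kappa\sum s_iY_i$, summed over some of these indices, with its own new variables $s_i$.

**Lemma 5.** *Suppose that $\mathcal K$ has no pattern and that $\psi$ is such a chart, hot for an $e$-thin stencil. For any moves $V_1,\dots,V_l$, every $m\times m$ minor of the differential of*

$$\Psi(x,s)=\big(e^{V_1}\cdots e^{V_l}q,\ p\big)$$

*has order at least $e$.*

*Proof.* Include the variables $s$ among the chart variables, with $\psi$ independent of them.

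Suppose first that $\psi$ is flat. Each move has $\Lambda\|V_i\|<1$, so Lemma 2 gives $\Psi=(e^Ae^Bq,p)=\psi(e^Ax)$. By the chain rule and the Cauchy–Binet formula, its minors have size at most $J(\psi)$. Now apply (4).

Otherwise, take $\psi'$ from Lemma 4 and define $\Psi'$ by the same formulas. By property 1, the coefficients of $\Psi'$ are analytic on all of $D\times(-1,1)^4$, and $\Psi'$ restricts to $\Psi$ when the four new variables vanish. If the claim holds for $\Psi'$ on the hot sub-box, the identity theorem extends it to the whole box, and hence to $\Psi$.

Each enlargement multiplies $J$ by at least $\lambda_0>1$, while $J\le1$. The flat case is therefore reached after finitely many steps. □

## 6 An Index for Kernels without a Pattern

We now prove Theorem 1. Each node of the index interpolates the kernel where it is smooth. It covers the remaining pairs by thin rectangles with little overlap, rescales them to cubes, and recurses.

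Let $M=2d$, and let $\theta\le1$ be a Hölder exponent of $\mathcal K$. We may assume that $\eta<1$ and that $\varepsilon$ is small. An integer $L\ge19$ will be chosen at the end, depending only on $\eta,M,\theta$. Set

$$t=\Theta(\varepsilon^\eta),\qquad \omega_M=t,\qquad \omega_j=\omega_{j+1}^{1/(M(L+1))}\quad(0\le j<M),$$

choosing $t$ so that all $\omega_j$ are powers of two. Put $r=\lceil1/\eta\rceil$ and $h=t^{\lceil3r/\theta\rceil}$. Fix an integer $R$ with $\omega_0^{R-1}\le t$.

### 6.1 Smooth Pairs

A *node* has $O(1)$-Lipschitz tame maps $\alpha:[0,1]^{d_1}\to[0,1]^d$ and $\beta:[0,1]^{d_2}\to[0,1]^d$, where $m=d_1+d_2\le M$. Its kernel is $k(q,p)=\mathcal K(\alpha(q),\beta(p))$. We extend $k$ to $\mathbb R^m$ by projecting onto the cubes. The root uses the identity maps.

If $d_1d_2=0$, then $k$ has rank at most one and the node is a leaf. Assume otherwise. The nodes at each depth will belong to one tame family, with $t$ among its parameters. Implicit constants may depend on the depth, but the exponents in our volume and overlap bounds will not.

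Let $\Delta_i$ be the forward difference in $p_i$ with step $h$, and define

$$G^{(i)}=(t/h)^r\Delta_i^rk,\qquad S^{(i)}=\{|G^{(i)}|\ge1\}\cap[-1,2]^m .$$

By (F3) and (F5), for fixed $c>0$, the set $\{|G^{(i)}|\ge c\}$ has volume $O(t)$ in any fixed bounded region.

Divide both unit cubes into *cells* of side $t^2$. A pair of cells $I\times I'$ is *rough* if it is within distance $t^2$ of some $S^{(i)}$.

**Lemma 6.** *If $I\times I'$ is not rough, then for each $q\in I$, the function $k(q,\cdot)$ is within $O(\varepsilon)$ on $I'$ of its tensor interpolant with $r$ equispaced nodes per coordinate.*

*Proof.* In each coordinate of $p$, convolve $r$ times with the uniform density on an interval of length $h$. This changes $k$ by $O(h^\theta)=O(\varepsilon)$. The pure $r$th derivatives of the result are averages of nearby values of $h^{-r}\Delta_i^rk$, so they are at most $t^{-r}$ on $I'$. Its interpolation error is therefore $O(t^{2r}t^{-r})=O(\varepsilon)$. The interpolation operator has norm $O(1)$, so the same bound holds for $k$. □

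### 6.2 Rough Pairs

A *sheet of level $j$* is an analytic tame map $\sigma=(q,p)$ from an open subset of $\mathbb R^j$ into one $S^{(i)}$. It must parametrize a graph over $j$ of the coordinates, with partial derivatives at most $1$ in absolute value.

A parameter $\zeta$ is *good* if the ball of radius $\omega_j$ about it lies in the domain, and the derivatives of each order $1\le i\le R$ are at most $\omega_j^{-i}$ on that ball. A good parameter is *regular* if $dq(\zeta)$ has a $d_1\times d_1$ minor, and $dp(\zeta)$ has a $d_2\times d_2$ minor, of absolute value greater than $\omega_j$. Let $\Gamma_\sigma$ be the $\omega_j^L$-neighborhood of the image of the regular parameters.

**Lemma 7.** *There are $O(1)$ sheets of levels below $m$, and tame sets $U_1\subset\mathbb R^{d_1}$ and $U_2\subset\mathbb R^{d_2}$ of volume $O(\omega_0)$, such that every rough pair satisfies $I\subset U_1$, or $I'\subset U_2$, or $I\times I'\subset\Gamma_\sigma$ for one of the sheets.*

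*Proof.* Treat each compact set $S=S^{(i)}$ separately. Every point of $S$ is within $O(t^{1/M})$ of $S_{m-1}=\partial S$.

Suppose that we have a compact set $S_j\subset S$ of dimension at most $j$, where $j\ge1$. Apart from a set of smaller dimension, it is a union of $O(1)$ sheets of level $j$. To see this, choose at each smooth point the coordinate plane onto which the tangent space projects with largest determinant, and apply cell decomposition.

For each sheet, the parameters that are not good have volume $O(\omega_j)$, by (F3) and (F5). Let $A$ be their interior. A point of $A$ reaches $\partial A$ along a segment of length $O(\omega_j^{1/j})$, and $\sigma$ is Lipschitz on this segment.

Let $S_{j-1}$ be the closure of the union of the discarded set, the frontiers of the sets $\sigma(A)$, and the images of the non-good parameters outside $A$. It lies in $S$ and has dimension below $j$. Every point of $S_j$ either has a good parameter or is within $O(\omega_j^{1/M})$ of $S_{j-1}$.

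Consequently each point of $S$ is, for some $j$, within $O(\omega_{j+1}^{1/M})=O(\omega_j^{L+1})$ of a good point of level $j$. For $j=0$, this means a point of the finite set $S_0$.

Let $U_1$ be the $\omega_0$-neighborhood of the $q$-projections of $S_0$ and of all good points that fail the condition on $dq$. Define $U_2$ similarly. Their volumes are $O(\omega_0)$ by (F3) and (F4). Since $t^2$ and $\omega_j^{L+1}$ are both $o(\omega_j^L)$, the claim follows. □

For a sheet of level $j$, divide $[0,1]^m$ into grid cubes of side $\omega_j^5$, called *windows*. A *walk* is a sequence of pairs in $\Gamma_\sigma$, all in one window, in which consecutive pairs share $q$ or share $p$.

**Lemma 8.** *Suppose that $\mathcal K$ has no pattern. Fix a constant $l$, a sheet of level $j$, a window and a point $p_0$. For small $t$, the set of all $q$ reached by walks of length at most $l$ that start at a pair containing $p_0$ has volume $O(\omega_j^{L-5})$.*

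*Proof.* Write $\omega=\omega_j$. If such a walk exists, fix a regular $\zeta_0$ whose image is within $\omega^L$ of its first pair.

***Normalization.*** Let $B_1,B_2$ be the square submatrices of $dq(\zeta_0)$ and $dp(\zeta_0)$ with largest determinants in absolute value, and let $I_1,I_2$ be their column sets. Their inverses have norm $O(1/\omega)$. Use the coordinates

$$\hat q=\omega^{-4}B_1^{-1}(q-q(\zeta_0)),\qquad\hat p=\omega^{-4}B_2^{-1}(p-p(\zeta_0)),\qquad x=\omega^{-4}(\zeta-\zeta_0).$$

The sheet becomes a map $\varphi=(\hat q,\hat p)$ on $[-1,1]^j$. By Cramer's rule, $d\varphi(0)$ is bounded, and it has identity blocks in the columns $I_1$ and $I_2$. For $2\le i\le R$, the $i$th derivatives are $O(\omega^{3i-5})=O(\omega^{i-1})$. In these coordinates, the sets $\{|G^{(i)}|\ge c\}$ have volume $O(t\omega^{-4m-2})=O(t^{3/4})$ in bounded regions.

Both $(\hat p,(x_i)_{i\notin I_2})$ and $(\hat q,(x_i)_{i\notin I_1})$ are coordinate systems with bounded distortion. An *exact move* adds $\omega s$ to the $x$-part of one of these systems. Let $\Psi(x,s)$ consist of the value of $\hat q$ after $2l$ alternating exact moves from $x$, together with $\hat p(x)$. Here $x\in[-\frac12,\frac12]^j$, and the move parameters $s$ range over any fixed bounded box.

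***Bound on the minors.*** We claim that all $m\times m$ minors of $d\Psi$ are at most $t^{1/2}$ for small $t$, uniformly over the family.

The bounds $O(\omega^{i-1})$ on $i$th derivatives are preserved by the compositions and inversions that define $\Psi$. So the $i$th derivatives of each minor are $O(\omega^i)$ for $i<R$. Each minor is therefore within $O(\omega^{R-1})=O(t)$ of a polynomial of bounded degree.

Suppose that the claim fails for arbitrarily small $t$. By (F1), we can choose counterexamples as a tame function of $\delta=t$. Along this choice, $\omega=\delta^\kappa$ for a rational $\kappa$, and the normalized $G^{(i)}$ of the sheet is a $\frac34$-thin stencil. By (F2), $\varphi$ is analytic in $(x,\delta^{1/N})$ on a fixed box.

Truncate $\varphi$ at a large order $T$, and add $\delta^Tx'$ with new variables $x'\in(-1,1)^m$. The result is a chart with the index sets required in Section 5.3. It is hot by (3), because the sheet lies in $S^{(i)}$. Exact moves are the flows of the moves in Lemma 5, so the series in that lemma agrees with the expansion of $\Psi$ below order $T$.

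Hence the minors of $d\Psi$ are $O(t^{3/4})$ on a fixed small box. Norms on polynomials of bounded degree are equivalent, so the minors are $O(t^{3/4})$ on the whole domain. This contradiction proves the claim.

***Bound on the volume.*** At $x=0$ we have $\partial_{I_2}\hat p=\mathrm{Id}$, and $\hat p(x)$ does not depend on $s$. So the claim also bounds the $d_1\times d_1$ minors of the map from $s$ to the final $\hat q$. By (F4), exact moves from $0$ reach a set of values $\hat q$ of volume $O(t^{1/2})$.

Each pair in a walk is within $\omega^L$ of a regular point of the sheet. Since the sheet is a graph, the parameter of that point has $x=O(\omega)$. For consecutive parameters, starting from $0$, either $\hat q$ or $\hat p$ agrees to within $O(\omega^{L-5})$. Each step can thus be followed by an exact move with $s=O(1)$, with an error of that order.

Exact moves are $O(1)$-Lipschitz, so the total error is $O(\omega^{L-5})$. Now apply (F3) and $t^{1/2}\le\omega^L$. Returning to the original coordinates only reduces the volume. □

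### 6.3 Covering the Rough Pairs

A *rectangle* is the product of a union of query cells and a union of data cells. Let $N_0=O(1)$ be the number of sheets, and put $a=\omega_0^{-1/(2N_0)}$.

**Lemma 9.** *In a window for a sheet $\sigma$ of level $j$, the cell pairs contained in $\Gamma_\sigma$ can be covered by rectangles such that:*

1. *each query cell is in at most one rectangle;*
2. *each data cell is in $O(a\log(1/t))$ rectangles;*
3. *the query side of each rectangle lies in a set of volume $O(\omega_j^{L-5})$ from a fixed tame family.*

*Proof.* Regard these cell pairs as the edges of a bipartite graph. We work in phases. At the start of a phase, all uncovered query cells that have an edge are available.

Start a set $\mathcal I$ with one available cell. Let $\mathcal I^+$ consist of the available cells that share a neighbor with $\mathcal I$. While $|\mathcal I^+|>a|\mathcal I|$, replace $\mathcal I$ by $\mathcal I^+$. Then output the product of $\mathcal I$ with all its neighbors, and make $\mathcal I^+$ unavailable. Repeat until no cell is available.

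Within a phase, the data sides are disjoint, and at least a $1/a$ fraction of the remaining query cells is covered. So there are $O(a\log(1/t))$ phases. Each growth stops after at most $\log_a t^{-2M}=O(1)$ rounds. Lemma 8 then gives property 3, with $p_0$ the center of a neighbor of the starting cell. □

Let $E_\sigma$ be the disjoint union of these rectangles over all windows. Add two more sets: all cell pairs with $I\subset U_1$, and all cell pairs with $I'\subset U_2$. Call the resulting family $\mathcal E$, and let $E$ be its union. It contains all rough pairs, and

$$k=k\,\mathbf 1_{E^c}+\sum_{\emptyset\ne\mathcal H\subseteq\mathcal E}(-1)^{|\mathcal H|+1}\,k\,\mathbf 1_{\bigcap\mathcal H}. \tag{9}$$

Lemma 6 turns the first term into features, one for each data cell $I'$ and interpolation node $\pi$ in it. The data feature is the Lagrange polynomial of $\pi$, restricted to $I'$. The query feature is $k(q,\pi)$ if the pair of cells lies outside $E$, and is zero otherwise.

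Each intersection in (9) is a disjoint union of rectangles, obtained by choosing one rectangle from each member of $\mathcal H$. There are two cases.

- Suppose that $\mathcal H$ contains a sheet, and let $j$ be the largest level among its sheets. The windows are nested. By Lemma 9, each query or data cell lies in $O(\omega_j^{-5M}(a\log(1/t))^{N_0})=O(\omega_j^{-5M-1})$ rectangles. Each query side lies in a tame set of volume $O(\omega_j^{L-5})$.
- Otherwise there is one rectangle, and one of its sides lies in a tame set of volume $O(\omega_0)$.

### 6.4 Integration of the Bounds

*Proof of Theorem 1.* For each rectangle, apply (F6) to the part of the unit cube inside the small tame set that contains one of its sides. Extend the resulting maps $\xi$ continuously to closed cubes. Each map defines a child, obtained by composing $\alpha$ or $\beta$ with $\xi$.

A point on the small side visits the first child whose image contains it, at a tamely chosen preimage. A point on the other side of the rectangle visits all $O(1)$ of these children. The signs from (9) are attached to the query features. The children again belong to a tame family, since each is specified by its parent, a window, a point $p_0$ and finitely many choices.

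***Progress.*** Suppose that the small set has volume $V$, and that $|\det d\xi|=\lambda$ at some point. By the $C^2$ bound, the Jacobian is at least $\lambda/2$ within distance $\Omega(\lambda)$ of that point. By (F4), $\lambda=O(V^{1/M})$. So, for small $t$, the Jacobian is at most the *gain* of the child, which we define in the two cases as

$$g=\omega_j^{(L-6)/M}\qquad\text{and}\qquad g=\omega_0^{1/(2M)}.$$

Every gain lies between $t$ and $\omega_0^{1/(2M)}$. A point visits $O(g^{-\nu})$ children of gain $g$, where

$$\nu=\frac{M(5M+1)}{L-6}.$$

***Reducing the dimension.*** Keep the product of the gains along a path. When it falls below $\varepsilon^{2M/\theta}$, the composition of the corresponding maps $\xi$ on one side has Jacobian at most $\varepsilon^{M/\theta}$. By (F3), every point of its image is within $O(\varepsilon^{1/\theta})$ of the boundary of that image.

Move each point on that side to a nearest boundary point. This changes the kernel by $O(\varepsilon)$. Use (F6) to parametrize the boundary with one variable fewer, and restart the product of gains.

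After at most $M$ such reductions we reach a leaf. The product of all gains on a path is therefore at least $\varepsilon^{C_0}$, where $C_0=M(2M/\theta+2)$. Each gain is at most a fixed positive power of $\varepsilon$, so the depth is bounded in terms of $\eta,L,M,\theta$ alone. In particular, only finitely many tame families occur, and all requirements that $t$ be small can be met together.

***Cost and error.*** There are $O(1)$ possible sequences of gains, so each point visits $O(\varepsilon^{-\nu C_0})$ nodes. Choose $L$ such that $\nu C_0\le\eta$.

A node does not depend on the data. Its cell graphs, rectangles and features can be computed when it is visited, in $t^{-O(M)}$ time. So each feature vector has $\varepsilon^{-O(M\eta)}$ nonzero entries and takes that much time to compute. Its entries are bounded, and their labels have $O(\log(1/\varepsilon))$ bits.

Each node visited by both $q$ and $p$ contributes error $O(\varepsilon)$, so the total error is $O(\varepsilon^{1-\eta})$. Decreasing $\eta$, and replacing $\varepsilon$ by a fixed power of itself, gives the stated feature maps.

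Finally, every pair eventually lies outside $E$ at some node or reaches a leaf. Take one block for each leaf. For each other node and each of its data cells, take the block of pairs handled by the first term of (9). These blocks cover the kernel matrix, and each is within $O(\varepsilon)$ of rank at most $r^M$. Each point lies in $\varepsilon^{-O(M\eta)}$ of them, so the same change of parameters gives the stated cover. □

## 7 Conclusion

For continuous subanalytic kernels in fixed dimension, point–line incidence is the only obstruction to almost-linear aggregation with signed weights and inverse-polynomial additive error. The statement about low-rank covers is unconditional. The statement about all algorithms assumes that Hopcroft's problem is hard.

The constants in our index are very large, and we make no claim of practical speed. Natural next questions are whether $\varepsilon^{-\eta}$ can be replaced by a power of $\log(1/\varepsilon)$, and whether the existence of a pattern is decidable for semialgebraic kernels. It also remains to treat kernels with logarithmic singularities, such as JS.
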